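# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF THE REPEATED MEDIAN SLOPE

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of the theorem of Hössjer, Rousseeuw and Croux on the linear representation and asymptotic normality of the repeated median slope. Both medians are replaced by counts of signs, and one conditional Chebyshev inequality bounds the expected number of observations whose sign is not predicted correctly. No Bahadur representation, exponential inequality or empirical process theory is used. The assumptions are weaker than the original ones: the carrier distribution need only be continuous with a finite mean.

*Key words and phrases.* Repeated median, sign statistic, influence function, asymptotic normality, simple linear regression.

## 1. Introduction.

In simple linear regression one observes $\mathbf z_i=(x_i,y_i)$, where

$$y_i=\alpha+\beta x_i+e_i,\qquad i=1,\dots,n. \tag{1.1}$$

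The carriers $x_i\sim G$ and the errors $e_i\sim F$ are all independent. Write $h(\mathbf z_i,\mathbf z_j)=(y_j-y_i)/(x_j-x_i)$ for the slope of the line through two observations. Theil (1950) and Sen (1968) estimated $\beta$ by the median of these slopes. Siegel (1982) raised the asymptotic breakdown point to 50% with the repeated median

$$\widehat\beta_n=\operatorname*{med}_i\ \operatorname*{med}_{j\ne i}\ h(\mathbf z_i,\mathbf z_j). \tag{1.2}$$

Here the median of an even number of values may be any point of the closed interval between the two middle ones.

The limit law of $\widehat\beta_n$ was found by Hössjer, Rousseeuw and Croux (1994), referred to below as HRC. Denote the medians of $F$ and $G$ by $m_F$ and $m_G$, and the density of $F$ by $f$. Their Theorem 3.1 states that, under regularity conditions,

$$\sqrt n(\widehat\beta_n-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\operatorname{sgn}\big((x_i-m_G)(e_i-m_F)\big)}{2f(m_F)\,E_G|X-m_G|}+o_p(1). \tag{1.3}$$

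Their proof, the only one we know of, approximates the inner medians in (1.2) uniformly. It uses a partition of the plane into four regions depending on $n$, two auxiliary estimators, and the inequalities of Bernstein and Hoeffding. It also needs a uniform Bahadur representation and smoothness properties of the population inner median, both proved in a separate report [Hössjer, Rousseeuw and Croux (1992)].

We prove (1.3) without approximating any inner median. The event $\widehat\beta_n>t$ is decided by a majority vote, in which observation $i$ reports whether most of its slopes exceed $t$. We show that the vote is won by a margin of order $\sqrt n\log n$. Hence $o(\sqrt n\log n)$ votes may be predicted wrongly, and a second moment bound is enough to guarantee this.

Several ingredients come from earlier work. HRC discovered that observations near the center of the data dominate by a logarithmic factor (their Theorem B.1). Our formulas (2.3) and (2.4), and the variance bound in Lemma 3.1, also have counterparts in their paper. Inverting a sign statistic is the method of Sen (1968), and the passage from fixed thresholds to a linear representation is due to Ghosh (1971). What is new is the counting argument of Lemmas 3.2 and 3.3, which removes the need for uniform approximation. None of the cited results is assumed.

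Section 2 contains the basic identities and explains the form of the influence function. The theorem is proved in Section 3, and its assumptions are discussed in Section 4.

## 2. Signs and the influence function.

Translating the data leaves every slope unchanged, and subtracting $\beta x_i$ from $y_i$ subtracts $\beta$ from every slope. We may therefore take $\alpha=\beta=0$ and $F(0)=G(0)=\frac12$. A generic observation $\mathbf Z=(X,Y)$ then has distribution $G\times F$. Throughout, $G$ is continuous and $F$ has a density $f$.

To a point $\mathbf z=(x,y)$ we attach the coordinates

$$u=2G(x)-1,\qquad v=2F(y)-1.$$

The coordinates $u_i,v_i$ of $\mathbf z_i$ are independent and uniform on $[-1,1]$. Their product is symmetric about $0$, and for $0<a\le1$,

$$P(|u_1v_1|\le a)=\int_0^1\min(1,a/w)\,dw=a+a\log(1/a). \tag{2.1}$$

Put $b_n=\sqrt n\log n$. By (2.1), for every fixed $c>0$,

$$nP\big(\sqrt n\,|u_1v_1|\le c\big)=\big(c/2+o(1)\big)b_n. \tag{2.2}$$

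Conditioning on $X$ shows that the slope $h(\mathbf z,\mathbf Z)$ has the density

$$l_{\mathbf z}(\tau)=E\big[\,|X-x|\,f\big(y+\tau(X-x)\big)\big]. \tag{2.3}$$

By independence, $E\operatorname{sgn}h(\mathbf z,\mathbf Z)=E\operatorname{sgn}(X-x)\,E\operatorname{sgn}(Y-y)=uv$. Hence, for every real $t$,

$$E\operatorname{sgn}\big(h(\mathbf z,\mathbf Z)-t\big)=uv-2t\,\bar l_{\mathbf z}(t),\qquad\text{where }\ \bar l_{\mathbf z}(t)=\int_0^1l_{\mathbf z}(\theta t)\,d\theta. \tag{2.4}$$

Finally, set

$$\lambda=l_{\mathbf 0}(0)=f(0)E|X|,\qquad \xi_n=\frac1{\sqrt n}\sum_{j=1}^n\operatorname{sgn}(x_jy_j).$$

The following heuristic serves only as motivation. When $t$ is of order $n^{-1/2}$, (2.4) suggests that observation $i$ votes according to the sign of $u_iv_i$, unless $u_iv_i$ is also of order $n^{-1/2}$. These decided voters split evenly, up to $O_p(\sqrt n)$. By (2.2) the undecided voters number about $b_n$, and most of them lie near the origin. They therefore share approximately the same sign sum, which after division by $\sqrt n$ is $\sqrt n\,u_iv_i+\xi_n-2\lambda\sqrt n\,t$. The vote should thus turn at $2\lambda\sqrt n\,t=\xi_n$, which corresponds to the influence function

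$$\operatorname{IF}(\mathbf z)=\frac{\operatorname{sgn}(xy)}{2f(0)E|X|}. \tag{2.5}$$

## 3. Asymptotic normality of the repeated median.

Our conditions are as follows.

**(F)** $F(0)=\frac12$, and $F$ has a bounded density $f$ that is continuous and positive at $0$.

**(G)** $G$ is continuous, $G(0)=\frac12$ and $E|X|<\infty$.

They are implied by the conditions of HRC. These require in addition that $f$ be everywhere positive and Hölder continuous of some order $\eta>0$, that $G$ have a positive continuous density near $0$, and that $E|X|^{1+\eta}<\infty$.

**THEOREM 3.1.** *Let $\alpha=\beta=0$ in* (1.1), *and assume* (F) *and* (G). *Then, as $n\to\infty$,*

$$\sqrt n\,\widehat\beta_n=\frac1{\sqrt n}\sum_{i=1}^n\operatorname{IF}(\mathbf z_i)+o_p(1)\ \to_d\ N(0,\sigma^2), \tag{3.1}$$

*with* IF *as in* (2.5) *and $\sigma=1/(2f(0)E|X|)$.*

Put $T_n=2\lambda\sqrt n\,\widehat\beta_n$, so that the representation in (3.1) reads $T_n-\xi_n=o_p(1)$. In the three lemmas below, $s$ is a fixed real number and $t=s/(2\lambda\sqrt n)$. Constants may depend on $s$. Define the sign sums $S_i$ and the remainders $R_i$ by

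$$S_i=\frac1{\sqrt n}\sum_{j\ne i}\operatorname{sgn}\big(h(\mathbf z_i,\mathbf z_j)-t\big)=\sqrt n\,u_iv_i+\xi_n-s+R_i. \tag{3.2}$$

We first bound the conditional size $\rho_n(\mathbf z)=E(R_1^2\mid\mathbf z_1=\mathbf z)^{1/2}$ of a single remainder.

**LEMMA 3.1.** *For every $\gamma>0$ there is a constant $C$ such that, for all large $n$ and all $\mathbf z$,*

$$\rho_n(\mathbf z)\le\max\big\{\gamma,\ C(1+|x|)|u|,\ C|v|\big\}. \tag{3.3}$$

**PROOF.** Condition on $\mathbf z_1=\mathbf z$ and write $\bar l=\bar l_{\mathbf z}(t)$. The variables

$$D_j=\operatorname{sgn}\big(h(\mathbf z,\mathbf z_j)-t\big)-\operatorname{sgn}(x_jy_j),\qquad j=2,\dots,n,$$

are i.i.d. By (2.4) their mean is $\mu=uv-2t\bar l$, and $|\mu|\le1$. Substitution in (3.2) gives

$$R_1=\frac1{\sqrt n}\sum_{j=2}^n(D_j-\mu)+s\Big(1-\frac{\bar l}{\lambda}\Big)-\frac{\mu+\operatorname{sgn}(xy)}{\sqrt n}.$$

Outside a null set, $D_j\ne0$ requires that $x_j$ lie between $0$ and $x$, or $y_j$ between $0$ and $y$, or $h(\mathbf z,\mathbf z_j)$ between $0$ and $t$. These events have probabilities $|u|/2$, $|v|/2$ and $|t|\bar l$. Since $|D_j|\le2$, we get

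$$\rho_n(\mathbf z)\le2\Big(\frac{|u|+|v|}2+|t|\bar l\Big)^{1/2}+|s|\,\Big|1-\frac{\bar l}\lambda\Big|+\frac2{\sqrt n}. \tag{3.4}$$

By (2.3), $\bar l\le\|f\|_\infty(E|X|+|x|)$. Hence there is a constant $C_1$ with $\rho_n(\mathbf z)\le C_1(1+|x|)$ for all $n$ and $\mathbf z$.

Now let $(u,v,\tau)\to0$. Then $x$ stays bounded, and $y\to0$ because $f$ is positive near $0$. Dominated convergence in (2.3) gives $l_{\mathbf z}(\tau)-f(0)E|X-x|\to0$. Moreover,

$$\big|E|X-x|-E|X|\big|=\Big|\int_0^x\big(2G(w)-1\big)\,dw\Big|\le|xu|\to0.$$

Thus $l_{\mathbf z}(\tau)\to\lambda$, and so the right side of (3.4) tends to $0$ as $(u,v,1/n)\to0$.

Choose $\delta\in(0,1)$ such that $\rho_n(\mathbf z)\le\gamma$ whenever $|u|,|v|\le\delta$ and $n$ is large. Let $M$ bound $|x|$ on the set $|u|\le\delta$. If $|u|>\delta$, then $\rho_n(\mathbf z)\le C_1(1+|x|)|u|/\delta$. If $|u|\le\delta<|v|$, then $\rho_n(\mathbf z)\le C_1(1+M)|v|/\delta$. So (3.3) holds with $C=C_1(1+M)/\delta$. $\square$

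Next we count the observations for which the remainder is at least as large as the first term of (3.2).

**LEMMA 3.2.** *The number $B_n=\#\{i:\ |R_i|\ge\sqrt n\,|u_iv_i|\}$ satisfies $EB_n=o(b_n)$.*

**PROOF.** Let $\psi(a)=\min(1,a^2)$. If $W$ is uniform on $[-1,1]$ and $c>0$, then, since $\int_0^\infty\psi(c/w)\,dw=2c$,

$$E\psi(c/W)\le\min(1,2c)=P(|W|\le2c). \tag{3.5}$$

Fix $\gamma>0$. Chebyshev's inequality conditional on $\mathbf z_1$, followed by Lemma 3.1, gives for large $n$

$$
\begin{aligned}
EB_n&\le nE\psi\Big(\frac{\rho_n(\mathbf z_1)}{\sqrt n\,u_1v_1}\Big)\\
&\le nE\psi\Big(\frac{\gamma}{\sqrt n\,u_1v_1}\Big)+nE\psi\Big(\frac{C(1+|x_1|)}{\sqrt n\,v_1}\Big)+nE\psi\Big(\frac{C}{\sqrt n\,u_1}\Big)\\
&\le nP\big(\sqrt n\,|u_1v_1|\le2\gamma\big)+2C(1+E|X|)\sqrt n+2C\sqrt n.
\end{aligned}
$$

In the last step (3.5) is applied to the first two terms with $W=v_1$, conditionally on $x_1$, and to the third with $W=u_1$. By (2.2) the bound equals $(\gamma+o(1))b_n$, and $\gamma$ is arbitrary. $\square$

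We can now determine the outcome of the vote.

**LEMMA 3.3.** *For every $\varepsilon>0$,*

$$P(\xi_n\ge s+2\varepsilon,\ T_n\le s)\to0\qquad\text{and}\qquad P(\xi_n\le s-2\varepsilon,\ T_n\ge s)\to0.$$

**PROOF.** The number $N_n=\#\{i:\ \sqrt n\,u_iv_i>-\varepsilon\}$ is binomial. By symmetry and (2.2) its mean is $n/2+(\varepsilon/4+o(1))b_n$, and its variance is at most $n=o(b_n^2)$. Together with Lemma 3.2 this yields

$$N_n-B_n=n/2+\big(\varepsilon/4+o_p(1)\big)b_n.$$

Therefore $N_n-B_n>n/2$ with probability tending to $1$.

Suppose that this inequality holds and that $\xi_n\ge s+2\varepsilon$. More than half of the indices $i$ are then counted by $N_n$ but not by $B_n$. For each of them, (3.2) gives

$$S_i>\sqrt n\,u_iv_i+2\varepsilon-\sqrt n\,|u_iv_i|=2\min(\sqrt n\,u_iv_i,\,0)+2\varepsilon>0.$$

Almost surely no pairwise slope equals $t$, so $S_i>0$ means that more than half of the slopes through $\mathbf z_i$ exceed $t$. Thus more than half of the inner medians in (1.2) exceed $t$. It follows that $\widehat\beta_n>t$, that is, $T_n>s$. This proves the first assertion.

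For the second, count instead the indices with $\sqrt n\,u_iv_i<\varepsilon$ and apply the same argument to $-S_i$. $\square$

**PROOF OF THEOREM 3.1.** Fix $\varepsilon,K>0$, and suppose that $|\xi_n|\le K$ and $|T_n-\xi_n|\ge3\varepsilon$. Then some $s\in\varepsilon\mathbb Z$ with $|s|\le K+3\varepsilon$ satisfies either $T_n\le s\le\xi_n-2\varepsilon$ or $\xi_n+2\varepsilon\le s\le T_n$. There are only finitely many such $s$, and $E\xi_n^2=1$, so Lemma 3.3 gives

$$\limsup_{n\to\infty}P\big(|T_n-\xi_n|\ge3\varepsilon\big)\le\sup_nP(|\xi_n|>K)\le K^{-2}.$$

Letting $K\to\infty$ shows that $T_n-\xi_n=o_p(1)$. Since $\xi_n\to_dN(0,1)$ by the central limit theorem, division by $2\lambda$ yields (3.1). $\square$

## 4. The assumptions on the carrier distribution.

No density of $G$ enters the proof, because $u_i$ is uniform for every continuous $G$. Theorem 3.1 therefore includes the carrier densities of order $|x|^\tau$ near the median that are discussed in Section 5 of HRC.

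It also includes distributions with a gap around the median, a case that HRC left open because their method does not cover it. The median $m_G$ is then not unique. However, neither $E|X-m_G|$ nor (almost surely) $\operatorname{sgn}(x_i-m_G)$ depends on its choice, so (1.3) holds as written. Carrier distributions with atoms and fixed designs, which lie outside the theorem of HRC, are not treated here.

## REFERENCES

GHOSH, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* **42** 1957–1961.

HÖSSJER, O., ROUSSEEUW, P. J. and CROUX, C. (1992). Influence function and asymptotic normality of the repeated median slope estimator. Report 1992:2, Dept. Mathematics, Uppsala Univ.

HÖSSJER, O., ROUSSEEUW, P. J. and CROUX, C. (1994). Asymptotics of the repeated median slope estimator. *Ann. Statist.* **22** 1478–1501.

SEN, P. K. (1968). Estimates of the regression coefficient based on Kendall's tau. *J. Amer. Statist. Assoc.* **63** 1379–1389.

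SIEGEL, A. F. (1982). Robust regression using repeated medians. *Biometrika* **69** 242–244.

THEIL, H. (1950). A rank-invariant method of linear and polynomial regression analysis, I, II and III. *Nederl. Akad. Wetensch. Proc.* **53** 386–392, 521–525, 1397–1412.
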